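# Why a Hidden Offset Improves Parallel Markov Sampling: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) determined, up to constants, the smallest forward KL error with which a binary Markov chain can be sampled in $R$ parallel rounds. In the bounded-error regime, randomized schedules beat all deterministic adaptive schedules by a factor of order $2^{R-1}$. We give a short, self-contained proof of this theorem over its whole parameter range. For the upper bound, we read the output from left to right: only a few grid offsets appreciably affect the next symbol, and each has small posterior weight. For the lower bounds, we derive one moment inequality from the conditional law of a single site and apply it with two choices of weights. A third choice gives the entropy required in the first round. A brief appendix recovers the separation for finite-state chains without assuming reversibility.

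**Keywords:** parallel sampling, Markov chains, hidden mixtures, chain rule, adaptive lower bounds.

## 1 Introduction

A parallel sampler draws several positions independently in each round and so loses the dependence among them. Anonymous (2026), which we call the *source paper*, showed that choosing the schedule at random can cancel most of this loss. Consider the symmetric binary chain with correlation $\rho$, and put $L=2^{R-1}$, $n=(s+1)L$ and $t=s\rho^{2L}$. Its main theorem says that, for $\rho^L\le 1/4$ and bounded $t$, the best $R$-round error is $\Theta(t)$ for deterministic adaptive policies and $\Theta(t/L)$ for randomized ones. We reprove this theorem by answering two questions, and a third then has a short answer.

**Why does a random offset gain a factor $L$?** The sampler starts from one of $L$ shifted grids. Given the first $k-1$ output symbols, a grid perturbs the law of the $k$th by $O(\rho^L)$, times a factor that decays geometrically with the distance to its next point. In effect, $O(1)$ grids matter at each site, and each has posterior weight about $1/L$. The chain rule gives total error of order $n(\rho^L/L)^2\asymp t/L$.

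**Why can no policy gain more?** Every run must draw some nearby dependent pairs together, which depresses a correlation statistic of the output. Proving this requires control of conditional pair moments. For $0/1$ variables, such a moment is a product of two one-site conditional probabilities. One formula for those probabilities supplies all the sign and sensitivity estimates needed.

**Why must the first round be random?** If the first batch is known, the statistic can be concentrated on far fewer pairs. The deterministic converse and the entropy converse both follow by reweighting it.

The table lists the steps that are replaced.

| Step | Source paper | This paper |
|---|---|---|
| Randomized upper bound | Transfer-matrix eigenvalues, log-cost variance and a lower-tail split (B.2.2–B.2.4) | Chain rule with posterior weights |
| The same, for finite alphabets | Holomorphic perturbation with fourth-order cancellations (D.2.4–D.2.7) | The same proof |
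| Conditional pair moments | Case analysis and a monotone path coupling (B.3.1, B.3.3), redone for biased chains (B.4) | One factorization and a one-site formula |
| Deterministic binary converse | Total-correlation identity, pair information and online charging (B.2.5–B.2.8) | A choice of weights |

Section 3 states the results. Section 4 contains the entire proof of the main theorem, and Section 5 treats first-round entropy. Appendix A, on finite-state chains, is not needed for either.

## 2 Related work

The source paper is the closest work, and we know of no other proof of its theorem. We keep its sampler. Our converse also keeps its distance-weighted statistic, its cells and first-set covers, its use of polynomials with nonnegative coefficients, and its round-by-round exponential-moment scheme. Our contributions are a different analysis of the mixture and shorter arguments for the estimates behind the converses. None of its lemmas is assumed.

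Bansal et al. (2026) prove that bisection samples Markov chains exactly. Wen et al. (2026) combine it with an initial grid and prove lower bounds for deterministic adaptive rules. Lemma 4 below is a form of their Lemma 28 and of the source paper's Lemma 6. It is essentially the classical bound on vertex rankings of a path (see Bodlaender et al., 1998, for rankings). Li et al. (2026) and Wu (2026) separate randomized from deterministic scheduling on other targets.

Writing the next-symbol law of a mixture as a posterior average is standard in universal prediction (Merhav & Feder, 1998). A related device appears in the privacy analysis of random allocation (Feldman & Shenfeld, 2025). Multiplying affinities along a decision tree, as we do in Appendix A, appears in both the source paper and Li et al. (2026).

## 3 Setup and main results

Let $K$ be a strictly positive Markov kernel on a finite alphabet, with stationary law $\pi$. Put
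$$p=\min_x\pi(x),\qquad \kappa=\min_{x,y}K(x,y).$$
For integers $R,s\ge1$, let $L=2^{R-1}$ and $n=(s+1)L$. Let $P$ be the law of the stationary chain $(X_1,\dots,X_n)$.

In each round, a policy sees the history, including the revealed values $x_A$, and picks a nonempty batch $B\subseteq[n]\setminus A$. The values at $j\in B$ are drawn independently from $P(X_j\mid x_A)$ and are never changed. Every run must reveal all sites within $R$ rounds.

The class $\mathcal D_R$ consists of policies whose batches are functions of the history. Policies in $\mathcal R_R$ may also read a random tape that is independent of the sampling coins. Fixing the tape gives a policy in $\mathcal D_R$. We write $Q_\sigma$ for the output law of $\sigma$, averaged over the tape. Logarithms are natural.

### 3.1 Separation for finite-state chains

Suppose $K$ is reversible and its nontrivial eigenvalues have largest modulus $\rho>0$. Write $u=\rho^L$ and $t=su^2$. As $L\to\infty$ with $t\to t_0\in(0,\infty)$, a random grid offset drives the KL and total variation errors to zero, while both stay bounded below over $\mathcal D_R$. Appendix A proves this from bounds that hold for all strictly positive kernels.

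### 3.2 Optimal accuracy for binary chains

By a *binary chain* we mean the kernel
$$K(x,y)=\rho\,\mathbf 1\{x=y\}+(1-\rho)\pi(y),\qquad x,y\in\{0,1\},$$
where $0<\rho<1$ and $0<\pi(1)=p\le1/2$. Here $\kappa=(1-\rho)p$.

**Theorem 1 (Optimal error orders).** *Fix a binary chain and $0<\tau<\infty$. If $\rho^L\le p/2$ and $t\le\tau$, then $\inf_{\sigma\in\mathcal C}D_{\rm KL}(P\|Q_\sigma)$ obeys the following bounds.*

| Class $\mathcal C$ | Lower bound | Upper bound |
|---|---|---|
| $\mathcal D_R$ | $c_{\rm det}\,t$ | $t$ (any fixed offset) |
| $\mathcal R_R$ | $c_{\rm rand}\,t/L$ | $C\,t/L$ (uniform offset) |

*One may take*
$$c_{\rm det}=\frac{\kappa^9(1-\rho)^2}{40},\qquad c_{\rm rand}=\frac{\kappa^9(1-\rho)}{16},\qquad C=\frac{48\,e^{22\tau/p^2}}{\kappa^2p^2}.$$
*The lower bounds hold for all $R,s\ge1$.*

The case $p=1/2$ is Theorem 1 of the source paper. It has the same hypothesis $\rho^L\le1/4$, and its lower-bound constants depend only on $\rho$. General $p$ gives that paper's Corollary 9.

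### 3.3 Optimal accuracy under an entropy constraint

Call the batch of round one the *first set*.

**Theorem 2 (Entropy of the first set).** *Assume the hypotheses of Theorem 1 and let $h\ge0$. Over policies in $\mathcal R_R$ whose first set has entropy at most $h$,*
$$\inf_\sigma D_{\rm KL}(P\|Q_\sigma)=\Theta_{K,\tau}\big(t\max\{e^{-h},L^{-1}\}\big).$$

The source paper proves this for $p=1/2$ as its Theorem 2.

## 4 The accuracy gain from a random schedule

### 4.1 Attaining the upper bounds

In this subsection $K$ is any strictly positive kernel, and expectations are under $P$. Put
$$z(x,y)=\frac{K^L(x,y)}{\pi(y)}-1,\qquad \epsilon=\max_{x,y}|z(x,y)|.$$
Note that $\sum_y\pi(y)z(x,y)=0$ for every $x$.

The policy with offset $i\in[L]$ first reveals the grid $i,i+L,\dots,i+sL$. In each later round it reveals a middle site of every remaining interval. The intervals initially have at most $2^{R-1}-1$ sites, so $R-1$ further rounds suffice. These rounds are exact, because distinct intervals are conditionally independent.

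The output law $Q_i$ therefore differs from $P$ only in making the grid values independent:
$$T_i:=\frac{Q_i(X)}{P(X)}=\prod_{j=0}^{s-1}\frac1{1+z(X_{i+jL},X_{i+(j+1)L})}.\tag{1}$$
Each factor has conditional mean one given the chain up to its left endpoint. Since $\log(1+z)\le z$,
$$D_{\rm KL}(P\|Q_i)\le s\sum_{x,y}\pi(x)\pi(y)z(x,y)^2.\tag{2}$$

**Proposition 3 (Mixing offsets).** *Suppose $\epsilon\le1/2$. Let $\overline Q$ be the uniform mixture of the laws $Q_i$ over any $q$ distinct offsets. Then*
$$D_{\rm KL}(P\|\overline Q)\le\frac{48\,e^{22s\epsilon^2}}{\kappa^2}\cdot\frac{s\epsilon^2}{q}.$$

*Proof.* Sums over $i$ run over the chosen offsets. For $0\le k\le n$, define
$$T_{i,k}=\mathbb E[T_i\mid X_1,\dots,X_k],\qquad \overline T_k=\frac1q\sum_iT_{i,k},\qquad \nu_{i,k}=\frac{T_{i,k}}{q\overline T_k}.$$
Thus $\nu_{i,k}$ is the posterior weight of offset $i$ after $k$ symbols. Write $T_{i,k}=T_{i,k-1}(1+\xi_{i,k})$.

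*Few offsets matter at each site.* By (1), $\xi_{i,k}=0$ unless $a<k\le a+L$ for two consecutive points $a,a+L$ of grid $i$. In that case let $d=a+L-k$, $\psi=1/(1+z(X_a,\cdot))$ and $\varphi=K^d\psi$. Earlier factors of (1) cancel and later ones average to one, so
$$1+\xi_{i,k}=\frac{\varphi(X_k)}{(K\varphi)(X_{k-1})}.$$
The function $\psi$ takes values in $[2/3,2]$, and its oscillation $\max\psi-\min\psi$ is at most $2\epsilon/(1-\epsilon^2)\le8\epsilon/3$. Any two rows of $K$ share mass at least $\kappa$, so applying $K$ multiplies oscillation by at most $1-\kappa$. The numerator and denominator above both lie between $\min\varphi$ and $\max\varphi$. Hence
$$\xi_{i,k}\ge-2/3,\qquad |\xi_{i,k}|\le\eta_{i,k}:=4\epsilon(1-\kappa)^d.$$
Set $\eta_{i,k}=0$ for the remaining $k$.

For fixed $k$, distinct offsets have distinct $d$, so $\sum_i\eta_{i,k}\le4\epsilon/\kappa$. For fixed $i$, each $d$ occurs $s$ times, so $\sum_k\eta_{i,k}\le4s\epsilon/\kappa$. Therefore
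$$\sum_k\Big(\sum_i\eta_{i,k}\Big)^2\le\frac{16\,qs\epsilon^2}{\kappa^2}.\tag{3}$$

*Each offset has small posterior weight.* The fourth power of a factor in (1) has conditional mean $\sum_y\pi(y)(1+z(x,y))^{-3}$. For its inverse fourth power, the exponent $-3$ becomes $5$. If $|z|\le1/2$ and $\zeta=1+z$, then
$$\zeta^{-3}-1+3z=z^2(3\zeta^{-1}+2\zeta^{-2}+\zeta^{-3})\le22z^2,$$
$$\zeta^5-1-5z=z^2(4+3\zeta+2\zeta^2+\zeta^3)\le22z^2.$$
The linear terms average to zero, so $\mathbb ET_i^{\pm4}\le e^{22s\epsilon^2}$. By Jensen's inequality, the same bound holds for $\mathbb ET_{i,k}^4$ and $\mathbb E\overline T_k^{-4}$. Cauchy–Schwarz gives
$$\mathbb E\nu_{i,k}^2\le q^{-2}e^{22s\epsilon^2}.\tag{4}$$

*Chain rule.* We have $\overline T_k=\overline T_{k-1}(1+\xi_k)$, where $\xi_k=\sum_i\nu_{i,k-1}\xi_{i,k}$ has mean zero and is at least $-2/3$. On this range,
$$-\log(1+\xi)\le-\frac{\xi}{1+\xi}\le-\xi+3\xi^2.$$
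The triangle inequality in $L^2$ and (4) now give
$$D_{\rm KL}(P\|\overline Q)=-\sum_k\mathbb E\log(1+\xi_k)\le3\sum_k\mathbb E\xi_k^2\le\frac{3e^{22s\epsilon^2}}{q^2}\sum_k\Big(\sum_i\eta_{i,k}\Big)^2.$$
Apply (3). $\square$

For a binary chain, $z(x,y)=u(\mathbf 1\{x=y\}/\pi(y)-1)$. The right side of (2) then equals $t$, and $\epsilon\le u/p$. Together with Proposition 3 at $q=L$, this proves both upper bounds of Theorem 1.

### 4.2 A moment inequality for every policy

From here through Section 5, the chain is binary. The *span* of a pair $e=(a,b)$, $a<b$, is $|e|=b-a$. Call $e$ a *conflict* of a run if $a$ and $b$ are revealed in the same round and no site between them was revealed earlier.

Fix $m=\lfloor(s+1)/2\rfloor$ disjoint intervals of $2L$ sites, called *cells*. Then $s/2\le m\le s$.

**Lemma 4 (Conflicts are unavoidable).** *In every run, each cell contains a first-round conflict of span at most $L$, or a conflict of span at most $L/2$.*

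*Proof.* Consider an interval of $2^k$ sites, all revealed in rounds $R-k+1,\dots,R$. We claim that it contains a conflict of span at most $2^{k-1}$ from round $R-k+1$, or a conflict of span at most $2^{k-2}$. The lemma is the case $k=R$.

The claim is clear for $k=1$. Let $k\ge2$. If some $2^{k-1}$ consecutive sites of the interval avoid round $R-k+1$, induction gives the second alternative. Otherwise that round reveals a site $a$ in the left half and another among $a+1,\dots,a+2^{k-1}$. This gives the first alternative. $\square$

Call a function of $0/1$ variables a *positive polynomial* if it is a polynomial with nonnegative coefficients. This class is closed under sums, products and fixing variables.

**Lemma 5 (One-site conditionals).** *Put $\gamma=\kappa^3$. For every $A\subseteq[n]$:*

*(a) For every site $k$, $P(X_k=1\mid x_A)$ is a positive polynomial in $x_A$. Flipping $x_j$ changes it by at most $\rho^{|k-j|}/p$.*

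*(b) If $J\cap A=\varnothing$, then $\mathbb E_P[\prod_{j\in J}X_j\mid x_A]\ge\prod_{j\in J}\mathbb E_P[X_j\mid x_A]$.*

*(c) If $a<b$ and $[a,b]\cap A=\varnothing$, then $\operatorname{Cov}_P(X_a,X_b\mid x_A)\ge\gamma\rho^{b-a}$.*

*Proof.* (a) If $k\in A$, the function is $x_k$. Otherwise let $x,y$ be the values at the nearest sites $l<k<r$ of $A$. Put $\alpha=\rho^{k-l}$ and $\beta=\rho^{r-k}$, taking $\alpha$ or $\beta$ to be zero if that site is absent.

Let $K_\alpha$ be the binary kernel with $\alpha$ in place of $\rho$. Then $K_\alpha K_\beta=K_{\alpha\beta}$ and $\det K_\alpha=\alpha$. By the Markov property, the function is
$$f_{xy}=\frac{K_\alpha(x,1)K_\beta(1,y)}{K_{\alpha\beta}(x,y)}.$$
Subtracting gives
$$f_{1y}-f_{0y}=\alpha\,\frac{K_\beta(0,y)K_\beta(1,y)}{K_{\alpha\beta}(0,y)K_{\alpha\beta}(1,y)}=\alpha\cdot\frac{1-\beta}{1-\alpha\beta}\cdot\frac{\beta+(1-\beta)\pi(y)}{\alpha\beta+(1-\alpha\beta)\pi(y)}.$$
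The last two fractions lie in $[1-\rho,1]$ and $[1,1/p]$ respectively, so
$$(1-\rho)\alpha\le f_{1y}-f_{0y}\le\alpha/p.\tag{5}$$
By reversibility, the same bounds hold for $f_{x1}-f_{x0}$ with $\beta$ in place of $\alpha$.

The last fraction is nonincreasing in $\pi(y)$, because $\alpha\beta\le\beta$. Since $\pi(1)\le\pi(0)$, it follows that $f_{11}-f_{01}\ge f_{10}-f_{00}$. The coefficients of $1,x,y,xy$ in $f$ are thus all nonnegative.

(b) Expand the left side by the chain rule. By (a), conditioning further sites to equal $1$ can only increase the probability that $X_j=1$.

(c) Entries of $K_\alpha$ and $K_\beta$ are at least $\kappa$, so each value of $X_a$ has conditional probability at least $\kappa^2$. Hence $\operatorname{Var}_P(X_a\mid x_A)\ge\kappa^2/2$. The covariance is this variance times
$$P(X_b=1\mid x_A,X_a=1)-P(X_b=1\mid x_A,X_a=0).$$
By (5), this difference is at least $(1-\rho)\rho^{b-a}\ge2\kappa\rho^{b-a}$. $\square$

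We use the bounded-differences inequality in its exponential form (McDiarmid, 1989). If $G$ is a function of independent variables, and changing the $j$th variable changes $G$ by at most $\Delta_j$, then
$$\log\mathbb Ee^G\le\mathbb EG+\tfrac18\sum_j\Delta_j^2.\tag{6}$$

Give each pair $e=(a,b)$ of span at most $L$ a weight $v_e\ge0$, and define
$$\omega_e=\rho^{L-|e|},\qquad F=\sum_e\omega_ev_eX_aX_b,\qquad W(v)=\sum_e\omega_ev_e^2.$$

**Proposition 6 (Moment inequality).** *Let $\sigma\in\mathcal D_R$. Suppose that in every run the weights $v_e$ of the conflicts sum to at least $D$. Then*
$$\log\mathbb E_{Q_\sigma}e^{F-\mathbb E_PF}\le W(v)/\gamma-\gamma uD.$$

*Proof.* Write $F_A=\mathbb E_P[F\mid x_A]$. For every $A$, whether or not it contains $a$ or $b$,
$$\mathbb E_P[X_aX_b\mid x_A]=P(X_a=1\mid x_A)\;P(X_b=1\mid x_{A\setminus\{a\}},X_a=1).\tag{7}$$
Both factors lie in $[0,1]$ and are covered by Lemma 5(a). So each term of $F_A$ is a positive polynomial, and flipping $x_j$ changes $F_A$ by at most
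$$\Delta_j=\frac1p\sum_e\omega_ev_e\theta_{ej},\qquad \theta_{ej}=\rho^{|a-j|}+\rho^{|b-j|}.$$
Geometric sums give $\sum_j\theta_{ej}\le4/(1-\rho)$ and $\sum_e\omega_e\theta_{ej}\le4/(1-\rho)^2$. By Cauchy–Schwarz and $p\le1/2$,
$$\sum_j\Delta_j^2\le\frac{4}{p^2(1-\rho)^2}\sum_{j,e}\omega_e\theta_{ej}v_e^2\le\frac{16\,W(v)}{p^2(1-\rho)^3}\le\frac{8W(v)}\gamma.\tag{8}$$

Now consider a round with revealed values $x_A$ and batch $B$. The sets $A$ and $B$ determine the conflicts of this round. Let $D_{A,B}$ be their total weight.

Under $P(\cdot\mid x_A)$, the mean of $F_{A\cup B}$ is $F_A$. By Lemma 5(b), drawing the batch independently does not increase the mean of any term. The term of a conflict $e$ of this round is $\omega_ev_eX_aX_b$, and by Lemma 5(c) its mean drops by at least $\gamma uv_e$. So (6) gives, conditionally on the sampler's history,
$$\mathbb E\exp\Big\{F_{A\cup B}-F_A+\gamma uD_{A,B}-\tfrac18\sum_{j\in B}\Delta_j^2\Big\}\le1.$$
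The product of these exponentials over all rounds therefore has mean at most one. Each site is revealed once, so by (8) the exponents sum to at least $F-\mathbb E_PF+\gamma uD-W(v)/\gamma$. $\square$

For any $\sigma\in\mathcal R_R$, Jensen's inequality applied to $\mathbb E_P[(Q_\sigma/P)e^{F-\mathbb E_PF}]$ gives
$$D_{\rm KL}(P\|Q_\sigma)\ge-\log\mathbb E_{Q_\sigma}e^{F-\mathbb E_PF}.\tag{9}$$
Let $E$ be a fixed set of pairs of span at most $L$, and put $W_E=\sum_{e\in E}\omega_e$. Suppose every run of $\sigma$ has at least $m$ conflicts in $E$. Apply Proposition 6 to each tape with $v=\lambda\mathbf 1_E$ and $D=\lambda m$, and average the exponential moments. Then (9) yields
$$D_{\rm KL}(P\|Q_\sigma)\ge\max_{\lambda\ge0}\Big(\lambda\gamma um-\frac{\lambda^2W_E}\gamma\Big)=\frac{\gamma^3u^2m^2}{4W_E}\ge\frac{\gamma^3t}{8}\cdot\frac m{W_E}.\tag{10}$$
It remains to choose $E$.

### 4.3 The converse for deterministic policies

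A deterministic policy has a fixed first set $S$. Let $E_S$ contain all pairs of span at most $L/2$ that lie within a cell. Add one pair of sites of $S$, of span at most $L$, from each cell that has such a pair. By Lemma 4, every run starting with $S$ has at least $m$ conflicts in $E_S$.

Using $k\rho^k\le1/(1-\rho)$ with $k=L/2$,
$$W_{E_S}\le m\Big(1+\frac{2L\rho^{L/2}}{1-\rho}\Big)\le\frac{5m}{(1-\rho)^2}.\tag{11}$$
Thus (10) gives $D_{\rm KL}(P\|Q_\sigma)\ge c_{\rm det}\,t$.

### 4.4 The converse for randomized policies

Let $E$ contain all pairs of span at most $L$ that lie within a cell. By Lemma 4, every run of every policy has at least $m$ conflicts in $E$. Since $W_E\le2Lm/(1-\rho)$, inequality (10) gives $D_{\rm KL}(P\|Q_\sigma)\ge c_{\rm rand}\,t/L$. This completes the proof of Theorem 1. $\square$

## 5 The need for randomness in the first round

### 5.1 Weighting by the law of the first set

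Let $w_S$ be the probability that $\sigma\in\mathcal R_R$ has first set $S$, and put $c_2=\sum_Sw_S^2$. As in the source paper, we weight each pair by the likeliest first set that covers it. Define
$$\mu=\min\Big\{\frac1\tau,\frac{\gamma^2(1-\rho)^2}{20}\Big\},\qquad v_e=\mu u\max_{S:\,e\in E_S}w_S,\qquad \Lambda=\gamma\mu mu^2,$$
where an empty maximum is zero. Since $mu^2\le t\le\tau$, we have $\Lambda\le1$. By (11),
$$\frac{W(v)}\gamma\le\frac{\mu^2u^2}\gamma\sum_Sw_S^2W_{E_S}\le\frac{\Lambda c_2}4.$$
For a tape with first set $S$, Proposition 6 applies with $D=\mu umw_S$. Average over tapes and use $e^{-x}\le1-x/2$ on $[0,1]$:
$$\mathbb E_{Q_\sigma}e^{F-\mathbb E_PF}\le e^{\Lambda c_2/4}\sum_Sw_Se^{-\Lambda w_S}\le e^{\Lambda c_2/4}\Big(1-\frac{\Lambda c_2}2\Big)\le e^{-\Lambda c_2/4}.$$
By (9),
$$D_{\rm KL}(P\|Q_\sigma)\ge\gamma\mu\,t\,c_2/8.\tag{12}$$

### 5.2 The resulting entropy bound

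If the first set has entropy at most $h$, Jensen's inequality gives $c_2\ge e^{-h}$. Then (12) and Section 4.4 give the lower bound of Theorem 2.

For the upper bound, apply Proposition 3 with $q=\min\{L,\lfloor e^h\rfloor\}$. The first set has entropy $\log q\le h$, and $1/q\le2\max\{e^{-h},L^{-1}\}$. $\square$

## 6 Discussion

The upper bound never computes a correlation between two offsets. It uses only that the grids are disjoint, that the chain forgets its state geometrically, and that posterior weights stay of order $1/q$ in mean square. This is why it needs no spectral information.

The randomized converse relies on the positivity in Lemma 5, and we do not settle the source paper's question about a matching converse for all reversible chains. Our constants are not optimized. They do not reproduce that paper's numerical bounds or its full range for growing $t$ (its Corollary 7). We also do not revisit its product-chain extension, randomized Hellinger bounds or finite certificates.

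## A Separation for finite-state chains

### A.1 The deterministic converse

Let $K$ be any strictly positive kernel, with $z$ and $\epsilon$ as in Section 4.1. Write $\mathsf A(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ for the affinity. We use the standard inequalities
$$D_{\rm KL}\ge-2\log\mathsf A,\qquad 1-\mathsf A\le{\rm TV}\le\sqrt{1-\mathsf A^2}.$$

**Theorem 7 (Affinity bound).** *For all $R,s\ge1$ and $\sigma\in\mathcal D_R$,*
$$\mathsf A(P,Q_\sigma)\le\exp(-\kappa^{10}s\epsilon^2/64).$$

*Proof.* *One pair.* Let $1\le d=b-a\le L$, and condition on the values at any set of sites outside $[a,b]$. The law of $(X_a,X_b)$ is then
$$M(x,y)=\ell(x)K^d(x,y)r(y)/Z.$$
Here $\ell$ is $\pi$ or a row of a positive power of $K$, and $r$ is $1$ or a column of such a power. Hence $\ell,r\ge\kappa$ and $Z\le1$.

Let $(x_0,y)$ attain the maximum defining $\epsilon$. Both $K^L(x_0,y)$ and $\pi(y)$ are averages of the column $K^d(\cdot,y)$. So there are $x,x'$ with
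$$\kappa\epsilon\le K^d(x,y)-K^d(x',y)=\sum_{y'\ne y}\big[K^d(x,y)K^d(x',y')-K^d(x,y')K^d(x',y)\big].$$
Passing from $K^d$ to $M$ multiplies each of these $2\times2$ minors by at least $\kappa^4$. All such minors vanish for a product law $N$. Therefore
$$\kappa^5\epsilon\le\sum_{y'\ne y}\big|M(x,y)M(x',y')-M(x,y')M(x',y)\big|\le\|M\otimes M-N\otimes N\|_1\le4\,{\rm TV}(M,N).$$
It follows that $\mathsf A(M,N)\le\exp(-\kappa^{10}\epsilon^2/32)$ for every product law $N$.

*All pairs.* In each round, choose by a fixed rule one conflict of span at most $L$ from every cell in which that round creates one. Expose the chosen pairs one after another, and then the rest of the batch. Each block of sites is determined by the values exposed before it, so this defines a decision tree.

Along this tree, $P$ factors into conditional block laws and $Q_\sigma$ factors into product laws. By induction from the leaves, $\mathsf A(P,Q_\sigma)$ is at most the largest product of block affinities along a path.

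Cells are disjoint, so no site between a chosen pair is exposed before that pair, and the one-pair bound applies. Other blocks have affinity at most one. Lemma 4, which does not involve the alphabet, puts at least $m\ge s/2$ chosen pairs on every path. $\square$

Theorem 7 and (2) show that the deterministic KL optimum is $\Theta_K(s\epsilon^2)$. When $\epsilon\le1/2$ and $s\epsilon^2$ is bounded, Proposition 3 improves on it by a factor of order at least $L$. Neither statement assumes reversibility.

### A.2 The reversible case

The following recovers Theorem 10 and Corollary 11 of the source paper.

**Corollary 8.** *In the setting of Section 3.1, for all $R,s\ge1$,*
$$\frac{\kappa^{10}t}{32}\le\inf_{\sigma\in\mathcal D_R}D_{\rm KL}(P\|Q_\sigma)\le\frac tp,\qquad \inf_{\sigma\in\mathcal D_R}{\rm TV}(P,Q_\sigma)\ge1-e^{-\kappa^{10}t/64}.$$
*If also $\rho^L\le p/2$ and $t\le\tau$, the uniform mixture $\overline Q$ over all $L$ offsets satisfies*
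$$D_{\rm KL}(P\|\overline Q)+\chi^2(\overline Q\|P)=O_{K,\tau}(t/L),\qquad {\rm TV}(P,\overline Q)=O_{K,\tau}\big(\sqrt{t/L}\big).$$

*Proof.* Take an orthonormal eigenbasis $f_1=1,f_2,\dots$ of $L^2(\pi)$, with eigenvalues $\lambda_j$. Then
$$z(x,y)=\sum_{j\ge2}\lambda_j^Lf_j(x)f_j(y).$$
Cauchy–Schwarz and $\sum_jf_j(x)^2=1/\pi(x)$ give $\epsilon\le u/p$. Also,
$$\sum_{x,y}\pi(x)\pi(y)z(x,y)^2=\sum_{j\ge2}\lambda_j^{2L}\in[u^2,\,u^2/p],$$
because the alphabet has at most $1/p$ letters. In particular $\epsilon\ge u$. The KL and TV claims now follow from Theorem 7, (2), Proposition 3 and Pinsker's inequality.

Finally, in the notation of Proposition 3, orthogonality of martingale increments gives
$$\chi^2(\overline Q\|P)=\sum_k\mathbb E\Big(\frac1L\sum_iT_{i,k-1}\xi_{i,k}\Big)^2\le\frac{e^{11s\epsilon^2}}{L^2}\sum_k\Big(\sum_i\eta_{i,k}\Big)^2.$$
By (3), this is $O_{K,\tau}(t/L)$. $\square$
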